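# From one spike collision to macroscopic decorrelation in large inhibitory spiking circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Inhibitory spiking circuits are linearly stable, yet in simulations a change in the order of two spikes can decorrelate them. We prove this and determine the law of the divergence. We treat deterministic leaky integrate-and-fire networks on a fixed random graph with $N\to\infty$ neurons, mean in-degree $N^{1/2+\varepsilon}\le K\le N^{1-\varepsilon}$ and firing rate $\nu$. The initial voltages are drawn independently from the stationary mean-field density.

The displaced spikes form a branching process governed by one number, the ratio $b$ of mean inhibition to external drive. It is supercritical exactly when $b>1/2$. A spike collision then starts an explosive cascade with probability $\theta$, and the cascade grows at rate $\theta K\nu$, where $\theta=1-e^{-2b\theta}>0$. Balanced networks have $\theta=0.7968\ldots$. For these we follow the cascade beyond its exponential phase: the distance between the trajectories then grows as $\sqrt t$ and reaches a value independent of $N$. The results cover a fixed time interval after the random initial state.

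**Key words:** *neuronal circuits, stable chaos, flux tubes, balanced state, branching processes, queues*

---

Whether spike timing can carry a computation depends on what a circuit does with a small timing error. In rat cortex, one added spike measurably alters the activity that follows [1]. Random networks of inhibitory leaky integrate-and-fire (LIF) neurons pose the question sharply. They do not amplify infinitesimal perturbations [2,3], but they fire irregularly, a combination called stable chaos [4]. Monteforte and Wolf found numerically that their phase space consists of thin basins, the *flux tubes*. Neighboring tubes separate at a rate of about $0.9K\nu$, the pseudo-Lyapunov exponent [5].

Puelma Touzel and Wolf traced the tube boundaries to *collisions*, at which the spikes of two connected neurons exchange order [6]. They argued that a collision shifts a neuron's spikes by a fixed amount and makes it a lasting source of further collisions. A cascade would then follow with probability tending to one and grow at rate $K\nu$. A similar branching argument has been applied to binary networks [7]. These arguments are heuristic. They assume Poisson input and do not control the feedback of the cascade on the circuit.

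Here we solve the cascade in the finite deterministic network, started from independent mean-field voltages with $K$ in the range above. The mechanism differs from the proposed one. No neuron fires twice during the exponential phase, and a displaced neuron causes collisions only until its late spike arrives. The cascade is sustained because further inhibition postpones that spike. This leads to a queueing problem, which gives the divergence rate, the divergence probability, and a transition where inhibition cancels half of the drive. We then prove that in balanced networks a surviving cascade becomes macroscopic.

## Methods

We use the model of Refs. [5,6]. The $N\times N$ adjacency matrix $A$ has independent Bernoulli entries with mean $p=K/N$ and is drawn once. (We include the diagonal for convenience.) Between spikes,

$$\tau\dot V_m=-V_m+I. \tag{1}$$

A neuron fires at $V=0$ and is reset to $-1$. A spike of neuron $j$ lowers $V_m$ by $JA_{mj}$, where $J>0$. Simultaneous spikes are processed in a fixed order.

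The initial values $-V_m(0)$ are independent of each other and of $A$. Their density $\rho$ on $[0,\infty)$ solves

$$(I+y)\rho(y)=\nu\tau\,\mathbb 1_{y<1}+K\nu\tau\int_{y-J}^{y}\rho . \tag{2}$$

This is the stationary flux balance of a neuron that receives shot noise at rate $K\nu$ and fires at rate $\nu$ (cf. [8]). The mass of $\rho$ decreases continuously from $\infty$ to $0$ as $I$ increases, so normalization fixes $I$.

We let $N\to\infty$ with $\tau,\nu,J_0,\varepsilon>0$ fixed and

$$N^{1/2+\varepsilon}\le K\le N^{1-\varepsilon},\qquad J\le \frac{J_0}{\sqrt K},\qquad b:=\frac{K\nu\tau J}{I}\to b_\infty>0. \tag{3}$$

Always $b_\infty\le1$, and the *balanced* scaling $J=J_0/\sqrt K$ [9] gives $b_\infty=1$ (Lemma 1).

We compare a reference trajectory with a primed one, under either of two perturbations.

* **Delay.** We set $V_1(0)=0$ and $V_1'(0)=-y_1$ with $0<y_1\le1$. Without further input, the spike of neuron 1 would be late by $\Delta=\tau\ln(1+y_1/I)$. We assume $K\nu\Delta\to x_*\in(0,\infty]$. The skipped spike of Ref. [5] is $y_1=1$, for which $x_*=\infty$.
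* **Collision.** Both trajectories start from the *same* state, with $V_1(0)=V_2(0)=0$, $A_{12}=1$ and $A_{21}=0$. They differ only in which of the two spikes goes first. If neuron 2 goes first, neuron 1 drops to $-J$. Thus $\Delta=\tau\ln(1+J/I)$ and $x_*=b_\infty$.

A neuron is *pending* at time $t$ if it has fired during $[0,t]$ in exactly one trajectory. We write $n_t$ for the number of pending neurons, and

$$D_t=\min_{z\in\mathbb R}\frac1N\sum_m|V_m(t)-V_m'(t)-z|$$

for the distance with a common voltage offset removed. Lower bounds on $D_t$ also hold without the minimum.

Below, "whp" means with probability tending to one, and $X\asymp Y$ means that $X/Y$ is bounded away from $0$ and $\infty$ in probability. All proofs are in the Supplementary Notes.

## The collision cascade

Measure time in units of $1/(K\nu)$. Call the time a neuron would need to reach threshold without input its *depth*. One pulse adds $b$ to the depth. While a neuron is pending, two things happen, each at rate one:

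1. It receives a pulse in the trajectory where it is late, and its depth grows by $b$.
2. One of its targets fires in the trajectory where its pulse is still missing. In the other trajectory that target is at depth $b$, so it becomes pending.

Otherwise the depth falls at unit speed, and the neuron stops being pending at depth zero. The total depth of $n$ pending neurons therefore falls at speed $n$ and jumps by $b$ at rate $2n$. Up to a change of clock, it is the workload of a queue with load $2b$.

For $b>1/2$, define $\theta\in(0,1)$ and $\lambda$ by

$$\theta=1-e^{-2b\theta},\qquad \lambda=\theta K\nu. \tag{4}$$

**Theorem 1.** *Assume (2), (3) and either perturbation. Let $t=t_N$ be deterministic times with $K\nu t\to\infty$. If $b_\infty>1/2$, there is an event $\mathcal S$, not depending on $t$, with*

$$\mathbb P(\mathcal S)=1-e^{-2\lambda\Delta}+o(1) \tag{5}$$

*and the following properties.*

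*(a) If $pe^{\lambda t}\to0$, then on $\mathcal S$ we have $n_t\asymp e^{\lambda t}$ and $D_t\asymp Jp\,e^{\lambda t}$.*

*(b) If $K\nu t\le\log^2N$, then outside $\mathcal S$, whp, $n_t=0$ and $D_t=o(Jp)$.*

*If $b_\infty\le1/2$ and $x_*<\infty$, then (b) holds with $\mathcal S$ empty.*

For a collision, (5) tends to the limit of $\theta$. The same number is thus the probability of the cascade and its growth rate in units of $K\nu$. In the balanced state,

$$\mathbb P(\mathcal S)\to0.7968\ldots,\qquad \frac{\lambda}{K\nu}\to0.7968\ldots,$$

whatever the values of $J_0$, $\nu$ and $\tau$. About one collision cascade in five dies out after a bounded number of spikes. A skipped spike starts a surviving cascade whp.

Equation (5) also links timing tolerance to divergence. The probability that a delay $\Delta$ is absorbed is exponential in $\Delta$, with scale $1/(2\lambda)$.

Both sides of the transition occur in the model. By Lemma 1, $b>1/2$ when $KJ>1$, and $b<1/2$ when $KJ$ is small.

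## Decorrelation beyond the exponential phase

Theorem 1 applies until about $t=\lambda^{-1}\log(N/K)$, when the distance approaches the size $J$ of one pulse. After that, neurons have several pending inputs and the branching description fails. The next result shows that the trajectories keep separating.

**Theorem 2.** *In the setting of Theorem 1, let $J=J_0/\sqrt K$. There are constants $t_0,c,C>0$, independent of $N$, with the following property. For any deterministic times $\log^2N/(K\nu)\le t\le t_0$, on $\mathcal S$, whp,*

$$c\,\frac t\tau\le\frac{n_t}N\le C\,\frac t\tau,\qquad c\sqrt{\frac t\tau}\le D_t\le C\sqrt{\frac t\tau}. \tag{6}$$

Taking $t=t_0$, the two continuations of a single collision state end up a macroscopic distance apart with probability at least $0.7968\ldots-o(1)$.

The growth law comes from a feedback between spikes and voltages. Suppose that after $s$ input intervals a typical neuron has $q\ge1$ inputs that stay pending for a time of order $s$. Its two depths then differ by about $\sqrt q$. The neurons about to fire come from depth $\sqrt s$, where the density is about $\sqrt s$ times its value at threshold. So $q$ is replaced by about $\sqrt{sq}$ at the next time scale, which drives $q$ to order $s$. A square-root response of this kind is familiar from balanced binary networks [9].

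## Discussion

We have followed one spike collision in a deterministic network up to a macroscopic change of state. The collision picture of Ref. [6] and the scaling with $K\nu$ are confirmed. The rate $K\nu$ proposed there is the rate at which a pending neuron creates new ones. The net rate is lower because pending neurons catch up. The exponential phase also ends at a microscopic distance, and by (6) a macroscopic distance takes a time of order $\tau$ even as $K\to\infty$.

The value $0.9$ fitted in Ref. [5] lies above our limit. At finite $K$ the ratio $b$ can exceed one, and (4) gives $\theta=0.9$ at $b\approx1.28$. This may explain the difference, but we have not tested it numerically.

The results have three restrictions.

* The initial state is independent of the graph. Ref. [6] assumes such independence throughout the evolution, whereas we use it only at $t=0$. We do not treat states reached after a long transient.
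* We need $K\ge N^{1/2+\varepsilon}$, so that the leak causes no collisions during the exponential phase.
* We say nothing beyond $t_0$. An extinguished cascade also leaves small voltage differences, which could cause a new collision after the window of Theorem 1(b). Equation (5) is therefore the probability of the immediate cascade. It does not decide membership of a basin as $t\to\infty$.

The law of the tube radius in a random direction, derived heuristically in Ref. [6], remains unproved here.

Several of our tools are classical. Conditioning on trajectories to decouple the rows of a random matrix is in the spirit of Ref. [10]. We use the scale function of a Lévy process [11], the correspondence between queues and branching processes [12,13], a martingale of Nerman's type [14], and dyadic chaining.

---

# Supplementary Notes

Constants $c,C>0$ do not depend on $N$ and may change from line to line. The *mass* of a set of neurons or spikes is $p$ times its size. The one or two prescribed neurons change counts by $O(1)$, which the error terms absorb.

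## 1. Depth variables and the initial density

Put

$$\kappa=K\nu\tau,\qquad s=\kappa(e^{t/\tau}-1),\qquad X_m=-\frac\kappa I e^{t/\tau}V_m .$$

From now on, time means $s$. The depth $X_m$ falls at unit speed, and the neuron fires when it reaches $0$. A pulse adds $w(s)=b(1+s/\kappa)$. A reset adds $w(s)/J\ge r:=b/J\ge c\sqrt K$, so no neuron fires twice before time $r$. We set $L=2\log^2N$. For $s\le L$ we have $s=K\nu t+o(1)$.

Let $x_m=X_m(0)$. Let $g_j$ be the sum of $w$ over the spike times of $j$ up to $s$, minus the same sum in the primed trajectory. Then

$$V-V'=-\frac J{w(s)}\Big(Ag+\frac gJ+x-x'\Big). \tag{7}$$

By (2), the initial depths have density $\omega/K$, where

$$(1+x/\kappa)\,\omega(x)=\mathbb 1_{x<r}+\int_{x-b}^x\omega,\qquad\int\omega=K. \tag{8}$$

Let $G(x)=\int_0^x\omega$. Let $W$ vanish on $x<0$ and solve $W(x)=1+\int_{x-b}^xW$ on $x\ge0$. Iteration gives

$$W(x)=\sum_{k\ge0}b^k\,\mathbb P(u_1+\dots+u_k\le x/b),$$

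with $u_i$ independent and uniform on $[0,1]$. Hence $W$ is nondecreasing and $\omega\le W$. On $[0,b]$ we have $W(x)=e^x$.

**Lemma 1.**

*(i) $KJ/(1+KJ)\le b\le\min(CKJ,\,1+C/\sqrt K)$.*

*(ii) On $[0,2L]$, $W(x)\le C(1+x)$ and $\omega=W\,(1+O(L^2/K))$.*

*(iii) In the balanced scaling, $\omega(x)\le C(1+x)$ for all $x\ge0$, and $\omega(x)\ge c(1+x)$ for $0\le x<r$.*

*Proof.* Integrating (8) gives $K\le r+bK$, which is the lower bound in (i). Also $K\ge\int_0^r(1+x/\kappa)^{-1}dx$, so $r\le CK$, that is, $b\le CKJ$. Iterating (8) gives

$$\omega(x)\ge\alpha^{-1}\sum_{k\le x/b}(b/\alpha)^k\qquad\text{for }x<r,\ \alpha\ge1+x/\kappa. \tag{9}$$

Suppose $b\ge1$. Put $z=b\sqrt K/J_0\le r$ and $\alpha=1+z/\kappa\le C$, and integrate (9) over $[z/2,z)$. The average of $(b/\alpha)^k$ over $k\le\sqrt K/(2J_0)$ is then bounded, so $b/\alpha\le1+C/\sqrt K$. Since $\alpha\le1+Cb/\sqrt K$, this completes (i).

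For $x=O(\sqrt K)$, the terms of the series for $W$ with $k\le4x/b$ are bounded. The others are at most $b^ke^{-k/8}$ by Hoeffding's inequality. So $W(x)\le C(1+x)$ there. On $[0,2L]$, the difference $W-\omega$ solves the equation for $W$ with the source $1$ replaced by $x\omega/\kappa\le CL^2/K$. This gives (ii).

In the balanced scaling, $|b-1|\le C/\sqrt K$ and $r\le C\sqrt K$, so (9) gives the lower bound in (iii). For $x>\max(r,\kappa(b-1))$, equation (8) gives $\omega(x)<\sup_{[x-b,x]}\omega$. The bound for $x=O(\sqrt K)$ therefore extends to all $x$. ∎

## 2. Neurons that have not fired

A *test neuron* has a depth $x$ with density $\omega/K$ and a row $a$ of independent Bernoulli$(p)$ entries. It receives the spikes of the network and does not act on it. We write $\mathbf E$ and $\mathbf P$ for averages over the test neuron alone, with the spikes held fixed. Define

$$\xi(s)=s-\sum_{\text{spikes }(j,T),\ T\le s}a_jw(T),\qquad M(s)=\max\Big(0,\sup_{u\le s}\xi(u)\Big),$$

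and likewise $\xi'$ and $M'$. The test neuron has fired by time $s$ when $x\le M(s)$.

Observe one or both trajectories, each up to its own fixed horizon. Let $M^*(s)$ be the larger of the observed maxima. Call a neuron *fired* if it is prescribed or has an observed spike by time $s$. Let $F$ be the number of fired neurons, and put $\Sigma=1-\mathbf EG(M^*)/K$. Let $\mathcal F_s$ record the observed spikes, the initial depths of the fired neurons, and the entries of $A$ among them.

**Lemma 2.**

*(i) Given $\mathcal F_s$, the depths and rows of the unfired neurons are independent copies of a test neuron conditioned on $x>M^*(s)$. The entries $A_{ij}$ with $i$ fired and $j$ unfired are further independent Bernoulli$(p)$ variables.*

*(ii) While the reference trajectory is observed, unfired neurons with row in a set $\mathcal A$ fire in it at rate*

$$\frac{N-F}{K\Sigma}\;\mathbf E\big[\omega(\xi(s));\ \xi(s)=M^*(s),\ a\in\mathcal A\big]. \tag{10}$$

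*The same holds for the primed trajectory with $\xi'$.*

*(iii) Let $1\le\ell\le K/4$. With probability $1-O(p^{1/2})$, we have $|pF-\mathbf EG(M^*)|\le p^{1/4}\sqrt\ell$ up to and including the first time at which $pF>\ell$.*

*Proof.* Fix a set $U$ of neurons. On the event that $U$ is the unfired set, the observed history is that of the network with $U$ deleted. That network is independent of the depths, rows and columns of $U$. Given it, the only remaining requirement is that each $m\in U$ has $x_m$ above the maximum $M^*$ computed from its own row. These conditions involve disjoint independent data, which proves (i).

Until the next unfired neuron fires, the fired neurons evolve deterministically given $\mathcal F_s$. The maximum $M^*$ is continuous and grows at unit speed exactly when an observed walk equals it. With (i), this gives (ii). It also shows that each unfired neuron has hazard $-\dot\Sigma/\Sigma$, so $(N-F)/\Sigma$ is a local martingale.

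Stop this martingale when $pF>\ell$ or $\Sigma=1/3$. It has at most $\ell/p+1$ jumps, each of size at most $3$. By Doob's inequality it stays within $p^{-3/4}\sqrt\ell=o(N)$ of $N$ with probability $1-O(p^{1/2})$. On that event $\Sigma>1/2$, so the second stopping rule is not reached. Multiplying by $p\Sigma$ gives (iii). ∎

## 3. Removing the leak

The *leak-free network* has the same graph and initial depths. Its pulses have size $b$, and each neuron is removed after its first spike. Lemma 2 holds for it with the same proof. Put $\gamma=(L+2)^2/\kappa$.

**Lemma 3.** *Whp, in both trajectories, every neuron that fires by time $L$ in either network has its true spike time in $[T,T+\gamma]$, where $T$ is its leak-free spike time. At any deterministic $s\le L$, whp the two networks have the same pending neurons, except possibly neuron 1.*

*Proof.* Count the pairs $m\ne j$ with $A_{mj}=1$, $x_m,x_j\le L+1$, and $x_m-x_j$ within $\gamma$ of $b\mathbb Z$. By Lemma 1(ii), their expected number is $O(L^4\gamma/p)=O(L^6N/K^2)\to0$. So whp there are none, apart from a prescribed collision, which both networks resolve in the same way.

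In either network, call $x_m+bk$ the *lattice time* of $m$ if $m$ first fires after exactly $k$ pulses. If the lattice time is at most $L+1$, the spike follows it by at most $\gamma$.

Suppose some neuron has different lattice times in the two networks, the smaller being $u=x_m+bk\le L$. Choose $u$ minimal. In the network where $m$ has lattice time $u$, every input with lattice time below $u$ has it below $u-\gamma$, and so arrives before $m$ fires. There are thus at most $k$ such inputs. In the other network, $m$ receives a $(k+1)$-st pulse by time $u+\gamma$, so at least $k+1$ inputs have lattice time below $u$. By minimality these inputs are the same in both networks, a contradiction.

Finally, the expected number of unprescribed depths $x_m\le L$ within $\gamma$ of $s+b\mathbb Z$ is $O(L^2\gamma/p)\to0$. This gives the second statement. ∎

## 4. Population activity near threshold

We now work in the leak-free network on $[0,L]$. Whp only $O(L^2/p)$ neurons start at depth at most $L$, and we stop the process if more than that number fire. Since $L^2/K=o(p)$, the rate (10) becomes

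$$p^{-1}(1+O(p))\;\mathbf E\big[W(\xi(s));\ \xi(s)=M^*(s),\ a\in\mathcal A\big]. \tag{11}$$

**Lemma 4.** *Drive the test neuron by a set of spikes of distinct neurons in $[0,s]$, with $s\le L$ and total mass $O(L^2)$. Let $\hat S(v)$ be their mass in $[s-v,s]$, and let*

$$\phi=\mathbf E\big[W(\xi(s));\ \xi(s)=M(s)\big].$$

*The integrand is nonincreasing in each $a_j$. If $\eta_\pm\ge0$ and $v-\eta_-\le\hat S(v)\le v+\eta_+$ for all $v\le s$, then*

$$e^{-\eta_+}-p^{1/2}\le\phi\le W(\eta_-)+p^{1/2}.$$

*Proof.* Let $\hat N(v)$ count the pulses received in $[s-v,s]$, and put $Y_v=v-b\hat N(v)$. The integrand is $W(Y_s)\mathbb 1\{Y\ge0\text{ on }[0,s]\}$, which is nonincreasing in $\hat N$.

Replacing the $a_j$ by Poisson$(p)$ variables changes $\phi$ by $O(pL^3)\le p^{1/2}$. Then $\hat N=\Pi\circ\hat S$ for a unit-rate Poisson process $\Pi$. Since $W'(x)=W(x)-W(x-b)$ for $x>0$, the process $W(y+v-b\Pi(v))$ is a martingale when stopped on its argument becoming negative. Its mean is $W(y)$.

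For the lower bound, use $\hat N(v)\le\Pi(v+\eta_+)$ on the event $\Pi(\eta_+)=0$, together with $W(0)=1$. For the upper bound, use $\hat N(v)\ge\Pi((v-\eta_-)_+)$. ∎

Let $S(s)$ be the mass of neurons that have fired by time $s$ in a given trajectory.

**Lemma 5.** *Whp $|S(s)-s|\le p^{1/4}$ on $[0,L]$ in both trajectories.*

*Proof.* Observe one trajectory and put $\delta=S(s)-s$, with $\delta(0^-)=0$. Lemma 4 applies with $\eta_-$ the distance of $\delta$ from its running maximum, and $\eta_+$ its distance from its running minimum. By (11), the drift of $\delta$ is at least $-\eta_+-2p^{1/2}$. For small $\eta_-$ it is at most $2\eta_-+2p^{1/2}$. The martingale part has variance $O(pL^2)$, so whp it stays within $p^{1/3}$.

Suppose the running maximum rises by $8p^{1/3}$ within a time $1/4$. Consider the stretch from the last visit to the old maximum until that rise is first reached. On it $\eta_-\le8p^{1/3}$, so $\delta$ gains at most $4p^{1/3}+p^{1/2}+2p^{1/3}$, a contradiction. The running minimum is treated in the same way. Hence $|\delta|\le CLp^{1/3}\le p^{1/4}$. ∎

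## 5. Proof of Theorem 1

### The limiting cascade

In the *ideal cascade*, each particle's depth falls at unit speed and jumps by $b$ at rate one. The particle gives birth at rate one to particles of depth $b$, and dies at depth $0$. For $b>1/2$, put

$$h(x)=1-e^{-2\theta x},\qquad\Psi_s=\sum_ih(X_i(s)),\qquad R_s=e^{-\theta s}\Psi_s .$$

By (4), $h(b)=\theta$, and therefore

$$-h'(x)+\big(h(x+b)-h(x)\big)+h(b)=\theta h(x). \tag{12}$$

Let $n_s$ count the living particles and $Z_s$ all particles born so far. A particle born in $(u-b/2,u]$ has depth at least $b/2$ at time $u$. Summing over $u=s,\,s-b/2,\dots$ gives

$$e^{\theta s}R_s\le n_s\le Z_s\le1+Ce^{\theta s}\sup_{u\le s}R_u . \tag{13}$$

**Lemma 6.** *Start from one particle of depth $x_*$. If $b\le1/2$ and $x_*<\infty$, the cascade dies out almost surely. If $1/2<b\le1$, it survives with probability $1-e^{-2\theta x_*}$, and $R_s$ converges almost surely to a limit that is positive exactly on survival.*

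*Proof.* Let $x_*<\infty$. In the clock $\int n_s\,ds$, the total depth is the workload of a queue with arrival rate $2$ and service time $b$. The Poisson$(2x_*)$ arrivals during the initial work each start a Galton–Watson tree with Poisson$(2b)$ offspring. Such a tree is infinite with probability $\theta$ if $b>1/2$, and is finite almost surely otherwise. This gives the survival probabilities.

By (12), $R$ is a martingale. Summing expectations as in (13) gives $\mathbb EZ_s\le Ce^{\theta s}$. Since $\Psi$ has jumps of size at most one at rate $2n_s$, the martingale $R$ is bounded in $L^2$.

For $b\le1$, particles of finite depth have finite lifetimes. For $x_*=b$, the probability $\mathbb P(R_\infty=0)$ is then a fixed point of the offspring generating function. It is less than one, so it equals the extinction probability. For other $x_*$, decompose over the children of the first particle. When $x_*=\infty$ there are infinitely many, so $R_\infty>0$ almost surely. ∎

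### Rates in the network

In the leak-free network, call a fired neuron *displaced* if its two spike times differ. It is *born* at the earlier time and is pending until the later one. Its depth is taken in the trajectory where it is late. Except for neuron 1, this depth is at least $b$ at birth. We define $n_s,Z_s,\Psi_s,R_s$ as above, and (13) still holds.

A pulse from a displaced neuron onto a pending one, in the trajectory where the latter is late, is called *stray*. Put $\eta=p^{1/4}+pZ_s$.

**Lemma 7.** *As long as the bounds of Lemma 5 hold and $\eta$ is small, the following rates apply.*

*(i) Neurons fire simultaneously in both trajectories at rate $p^{-1}(1+O(\eta))$. Each such spike reaches each pending neuron independently with probability $p$.*

*(ii) Births have rate $n_s(1+O(\eta))$, and so do births at depth exactly $b$.*

*(iii) Each stray pulse is preceded by, or coincides with, its own jump in a counting process of intensity $O(pn_s^2)$.*

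*Proof.* We use (11) with both trajectories observed. By Lemma 4, $\phi=1+O(\eta)$ for the spikes of either trajectory, and also for the undisplaced spikes alone.

(i) The rate is at most that of all spikes in one trajectory. For the lower bound, keep only rows with $a_j=0$ for every displaced $j$. These have probability $(1-p)^{Z_s}$ and satisfy $\xi=\xi'$ on $[0,s]$. The second statement is Lemma 2(i).

(ii) A birth by a primed spike requires $\xi'(s)>\xi(s)$. Hence $a_j=1$ for some $j$ that has fired in the reference trajectory only. Let there be $n^\circ$ such neurons. Their entries are independent of $\xi'$ on $[0,s]$, so the rate is at most $n^\circ(1+O(\eta))$.

Conversely, suppose exactly one of these entries is $1$ and all other displaced entries are $0$. This has probability $n^\circ p(1-p)^{Z_s-1}$. Then $\xi'$ involves only undisplaced spikes, $\xi\le\xi'$ throughout, and $\xi(s)=\xi'(s)-b$. So births at depth $b$ have rate at least $n^\circ(1-O(\eta))$. Add the case with the trajectories exchanged.

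(iii) A stray pulse from $j$ to $i$ arises in one of two ways. First, $j$ may be born while $i$ is pending. Then $A_{ij}$ is an unrevealed Bernoulli variable, and such pairs appear at rate $O(pn_s^2)$. Second, $j$ may be pending at the birth of $i$ and late in the same trajectory. Then the row of $i$ contains $j$ in addition to the entry required in (ii). Forcing $a_j=1$ can only lower $\phi$, so these pairs appear at rate $O(p^{-1}p^2n_s^2)$. ∎

### Growth and extinction

By Lemma 7, on each fixed interval $[0,s_0]$ the pending depths converge in law to the ideal cascade with parameters $b_\infty$ and $x_*$. If $b_\infty\le1/2$ and $x_*<\infty$, the extinction time and the final value of $Z$ are therefore tight. Once $n_s=0$, no further birth can occur.

Now let $b_\infty>1/2$, and let $s_N\to\infty$ with $pe^{\theta s_N}\to0$. Fix $B>2$ and stop at the first time $\zeta$ at which $R>B$ or the bounds of Lemma 5 fail. Before $\zeta$, (13) gives $n_s\le Z_s\le CBe^{\theta s}$, so $\eta\to0$. By (12) and Lemma 7, the increments of $R$ have three parts:

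* a martingale with quadratic variation rate $O(e^{-2\theta s}(n_s+pn_s^2))$;
* a drift $O(e^{-\theta s}\eta n_s)$;
* stray pulses, each contributing at most $e^{-\theta s}$.

Integrating, and using Doob's inequality and Lemma 7(iii),

$$\mathbb E\sup_{s_0\le s\le s_N}|R_{s\wedge\zeta}-R_{s_0\wedge\zeta}|\le C\sqrt{Be^{-\theta s_0}}+CBp^{1/4}L+CB^2pe^{\theta s_N}.$$

In the ideal cascade, $\mathbb P(\sup R>B/2)\le2/B$. Let $N\to\infty$, then $s_0\to\infty$, then $B\to\infty$. It follows that $\sup_{s\le s_N}R_s$ is tight, and that $\sup_{s_0\le s\le s_N}|R_s-R_{s_0}|\to0$ in probability in this iterated limit.

Let $\mathcal S$ be the event that the leak-free cascade is alive at time $\log\log N$. Up to events that vanish in the same limit, for each $z>0$,

$$\{R_{s_0}>z\}\subset\mathcal S\subset\{n_{s_0}>0\}.$$

By Lemma 6, the probabilities of both outer events tend to $1-e^{-2\theta(b_\infty)x_*}$ when we finally let $z\to0$. This proves (5). It also shows that on $\mathcal S$, $R$ is bounded away from zero in probability on $[s_N-2,s_N]$. By (13), $n_{s_N}\asymp Z_{s_N}\asymp e^{\theta s_N}$ on $\mathcal S$. Outside $\mathcal S$, the extinction time and $Z$ are tight. Lemma 3 transfers the statements about $n$ to the true network.

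### The distance

Apply (7) in the true network. Pending neurons have $|g_j|\asymp1$. By Lemma 3, the remaining $|g_j|$ sum to

$$O\big(LZ_s/\kappa+L\gamma/(p\kappa)\big)=o(Z_s).$$

Whp all out-degrees are at most $2K$, and $1/N\le CJp$ by Lemma 1(i). Hence

$$D\le CJp\,(n_s+o(Z_s))+CJ|x_1-x_1'|/N .$$

The last term is always $O(Jp)$, and it is $o(Jp)$ when $x_*<\infty$. This proves (b) and the upper bound in (a).

For the lower bound, group the unfired neurons into pairs. Two independent rows have exactly one nonzero entry in the pending columns with probability $(2-o(1))pn_s$. The conditioning in Lemma 2(i) changes this by $O(L^2/K)=o(p)$. So whp at least $Kn_s/2$ pairs have this property. For each of them, the pending columns make the two values of $V-V'$ differ by at least $cJ$. The other columns contribute $o(JKZ_s)$ in total over all rows. A common offset cancels within each pair, so $D\ge cJpn_s-o(JpZ_s)$. ∎

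## 6. Repeated spikes

From here on the network is the true one in the balanced scaling, so $r\asymp\sqrt K$. At times of order $K$, neurons fire repeatedly and reuse their synapses. We control this with a bound that holds for all spike sequences at once.

A *list* is a finite sequence of neuron labels. If $j$ occurs $\mu_j$ times, the *weight* of the list is $\sum\mu_j^2$. The *deficit* $\Gamma(a)\ge0$ of a row is the largest value of $\sum(\mathbf Ea_j-a_j)$ over intervals of the list. Put $\bar\xi=\mathbf E\xi$. While $w\le2$, summation by parts with the increasing function $w$ gives

$$\xi-\bar\xi\le2\Gamma \tag{14}$$

throughout the time covered by a list of all spikes.

**Lemma 8.**

*(i) Fix a list of weight at most $Q$. For independent Bernoulli entries with means at most $2p$, $\|\Gamma\|_8\le C\sqrt{pQ}$.*

*(ii) Let $N^{1/4}\le Q\le N/4$. With probability $1-O(1/N)$, every list of weight at most $Q$ and every set $\mathcal B$ of at most $Q$ rows satisfy*

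$$\sum_{m\in\mathcal B}\Gamma(A_{m\cdot})^2\le CpQ^2\log(N/Q).$$

*Proof.* We may take $Q$ to be an integer. Replace each occurrence of $j$ by $\mu_j$ consecutive atoms of size $1/\mu_j$. Pad with blanks to a power of two below $2Q$, and cut the sequence into $2^l$ equal blocks at level $l$.

If a block holds $d_j\le\mu_j^2$ atoms of $j$, then $\sum(d_j/\mu_j)^2\le\sum d_j\le2Q2^{-l}$. From $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the block's deficit exceeds $z$ with probability at most $e^{-z^2/2v_l}$, where $v_l=4pQ2^{-l}$. The largest positive block deficit $\Gamma_l$ at level $l$ therefore satisfies

$$\mathbf E\exp(\Gamma_l^2/4v_l)\le2^{l+1}.$$

An interval is a union of at most two blocks per level, so $\Gamma\le2\sum_l\Gamma_l$. Since $\|\Gamma_l\|_8\le C\sqrt{v_l(l+1)}$, part (i) follows.

The variable $\Gamma_l$ depends on the list only through the numbers of atoms of each label in each block. These numbers and the set $\mathcal B$ can be chosen in at most

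$$\binom{N2^l+Q}{Q}\binom NQ\le e^{CQ(l+\log(N/Q))}$$

ways, where we take $|\mathcal B|=Q$. The rows are independent. Markov's inequality and a union bound give $\sum_{\mathcal B}\Gamma_l^2\le Cv_lQ(l+\log(N/Q))$ for all choices and all $l$, except with probability $O(e^{-Q})$. Conditioning on the two prescribed entries multiplies this by $O(1/p)$. Minkowski's inequality now gives (ii). ∎

**Lemma 9.** *There is a constant $H$ such that the following holds for every sufficiently small $c_0>0$. For $\sqrt{\log N}\le\ell\le c_0K$, with probability $1-O(p^{1/2})$, each trajectory satisfies on $[0,\ell]$:*

*(a) $p\sum\mu_j^2\le\ell\sqrt{\ell/K}$, where $\mu_j$ counts the spikes of $j$ after its first;*

*(b) $|S(u)-u|\le10^{-4}\ell$;*

*(c) $\bar\xi\le H\sqrt\ell$, and every subinterval of length $\ell/64$ contains a time at which $\bar\xi\ge-H\sqrt\ell$.*

*Proof.* Put $\alpha=10^{-5}$, $\sigma=\ell/K$ and $Q=2N\sigma^{3/2}$. Take $c_0$ so small that $|w-1|\le\alpha$ and $pQ\le\alpha\ell$. Let $\zeta$ be the first time at which $S>2\ell$ or (a) fails, capped at $\ell$.

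Up to and including $\zeta$, the repeated spikes form a list of weight at most $Q$. All spikes together form a list of weight at most $C\ell/p$. The test neuron therefore has $\|\Gamma\|_8\le C\sqrt\ell$ and $\operatorname{Var}\xi(u)\le C\ell$. By Lemma 2(iii),

$$S(u)=\mathbf EG(M(u))+o(\ell)\qquad\text{uniformly for }u\le\zeta. \tag{15}$$

*Upper bound on $\bar\xi$.* Suppose $\bar\xi(u)\ge H_0\sqrt\ell$ for a large constant $H_0$. Then $M(u)\ge H_0\sqrt\ell/2$ with probability at least $1/2$. For small $c_0$, Lemma 1(iii) and (15) give $S(u)\ge cH_0^2\ell>3\ell$, which is impossible. So $\bar\xi\le H_0\sqrt\ell$ on $[0,\zeta]$.

*Lower bounds on $\bar\xi$.* Take $H\ge H_0$, and consider an interval on which $\bar\xi\le-H\sqrt\ell$. By (14), $M$ can increase there only if $2\Gamma\ge H\sqrt\ell$, and then $M\le4\Gamma$. By (15), the mass of first spikes in the interval is at most

$$C\,\mathbf E\big[\Gamma^2;\,2\Gamma\ge H\sqrt\ell\big]+o(\ell)\le C\ell/H^2+o(\ell)\le\alpha\ell$$

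for large $H$. Repeated spikes add mass at most $\alpha\ell$. Thus $\bar\xi$ falls by at most $3\alpha\ell$ on such an interval, and $|\bar\xi|\le4\alpha\ell$ on $[0,\zeta]$.

Since $\bar\xi(u)=u-p\sum w(T)$, this gives $|S(u)-u|\le8\alpha\ell$. An interval of length $\ell/64$ then contains first spikes of mass more than $\alpha\ell$, so $\bar\xi$ cannot stay below $-H\sqrt\ell$ on it. This proves (b) and (c) up to $\zeta$, and shows that $S(\zeta)<2\ell$.

*Repeated spikes.* There are none if $\ell<r$. Otherwise $Q\ge N^{1/4}$. Let $\Gamma_m^{(1)}$ and $\Gamma_m^{(2)}$ be the deficits of row $m$ for the lists of first and of repeated spikes. A neuron with $\mu_m$ repeats has overcome $\mu_m$ resets, so

$$r\mu_m\le H_0\sqrt\ell+2\Gamma_m^{(1)}+2\Gamma_m^{(2)} .$$

A column of $A$ has no effect before its neuron first fires. The columns taken in order of first spikes therefore have independent Bernoulli entries, apart from the prescribed ones. Apply Lemma 8(i) to the first $\lceil3\ell/p\rceil$ of them, completed with unused columns if necessary. Chebyshev's inequality gives $\sum_m(\Gamma_m^{(1)})^4\le CN\ell^2$ with probability $1-O(1/N)$.

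At most $Q$ neurons have $\mu_m>0$. Summing over them, with Cauchy–Schwarz for $\Gamma^{(1)}$ and Lemma 8(ii) for $\Gamma^{(2)}$,

$$\sum\mu_m^2\le\frac CK\Big(H_0^2\ell Q+\ell\sqrt{QN}+pQ^2\log\frac NQ\Big)\le CQ\Big(H_0^2\sigma+\sigma^{1/4}+\sigma^{3/2}\log\frac1\sigma\Big).$$

For small $c_0$ this is below $Q/2$, so (a) holds at $\zeta$. Neither stopping condition is met, and $\zeta=\ell$. ∎

## 7. Proof of Theorem 2

Let $T_j$ and $T_j'$ be the first spike times. Apply Lemma 2(iii) to both trajectories with horizons $u\le v$, then to the primed trajectory alone, and subtract. This gives

$$p\,\#\{j:T_j\le u,\ T_j'>v\}=\mathbf E\big(G(M(u))-G(M'(v))\big)_++O(p^{1/4}\sqrt v). \tag{16}$$

The expectation is $K$ times the probability that the test neuron has the property counted on the left. The same holds with the trajectories exchanged, and in the leak-free network. Lemmas 5 and 9 supply the required bound $pF=O(v)$.

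Define

$$q(s)=p\,\#\{j:\min(T_j,T_j')\le s,\ \max(T_j,T_j')>8s\}.$$

Let $s_1$ solve $pe^{\theta s_1}=1/\log N$. We use the scales $s=s_1,8s_1,64s_1,\dots$ with $64s\le c_0K$. There are $O(\log N)$ of them, so whp Lemma 9 with $\ell=64s$ and equation (16) hold at all of them.

### The first scale

We claim that on $\mathcal S$, whp,

$$q(s_1)\ge\log^{-4}N. \tag{17}$$

Work in the leak-free network. By the proof of Lemma 7(ii), $K$ times the probability density that the test neuron is born at time $u\le s_1$ with depth $b$ is at least $pn_u/2$.

Its entries for neurons unfired at time $u$ are independent of this event. In the trajectory where it is late, those neurons supply spikes of mass at least $v-u-2\eta$ by time $v\le L$, where $\eta=p^{1/4}+pZ_u\to0$. Up to a Poisson coupling error $O(pL)$, it therefore stays pending until $8s_1$ whenever $Y_v=b/2-v+b\Pi(v)$ stays positive on $[0,L]$.

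Since $|b-1|L\to0$, optional stopping gives $\mathbf E[Y_L;\,Y>0\text{ on }[0,L]]\ge b/3$. By Cauchy–Schwarz, the positivity event has probability at least $c/L$.

By Note 5, $\int_{s_1-2}^{s_1-1}pn_u\,du\asymp1/\log N$ on $\mathcal S$. Equation (16), with horizons $s_1-1$ and $8s_1$, gives a mass of order at least $\log^{-3}N$. Lemma 3 transfers it to the true network, proving (17).

### From one scale to the next

Fix a scale $s$ and put $\Lambda=8H\sqrt s$. We may enlarge $H$ first and shrink $c_0$ afterwards. Call a neuron *simple* if it fires at most once in each trajectory by time $64s$.

By symmetry, assume that at least half of $q(s)$ comes from neurons with $T_j\le s$ and $T_j'>8s$. Let $\mathcal P$ be the simple ones among them, and let $\pi$ be the mass of $\mathcal P$. By Lemma 9,

$$\tfrac12q(s)-Cs\sqrt{s/K}\;\mathbb 1_{64s\ge r}\le\pi\le2s. \tag{18}$$

We will show that

$$q(8s)\ge c\sqrt s\,\frac\pi{\sqrt{1+\pi}}-Cp^{1/4}\sqrt s, \tag{19}$$

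with $c$ independent of $c_0$.

Write $\xi=\xi_0+U$ and $\xi'=\xi_0'+U'$, where

$$U(u)=\sum_{j\in\mathcal P}(p-a_j)\,w(T_j)\,\mathbb 1_{T_j\le u}$$

and $U'$ is defined with $T_j'$. The pair $(\xi_0,\xi_0')$ is independent of $(U,U')$. After time $s$, $U$ has a constant value $U_\infty$. Up to time $8s$, $U'=0$.

*Step 1: a favorable background.* By Lemma 9(c), choose $u_*\in[2s,3s]$ with $\bar\xi(u_*)\ge-\Lambda$. Let $\mathcal E$ be the event that

* $\xi_0\le2\Lambda$ on $[0,s]$;
* $\xi_0(u_*)\ge5\Lambda$;
* $\xi_0\le11\Lambda$ on $[0,8s]$;
* $\xi_0\le-\Lambda$ and $\xi_0'\le-\Lambda$ on $[8s,64s]$.

To see that $\mathbf P(\mathcal E)\ge c$, change the means of two groups of entries, both disjoint from $\mathcal P$. For simple $j$ with $s<T_j\le2s$, use $p(1-8\Lambda/s)$. For simple $j$ with $T_j>3s$ and $\min(T_j,T_j')\le8s$, use $p(1+3\Lambda/s)$.

By Lemma 9, the first group has mass between $0.95s$ and $1.05s$. It raises the mean of $\xi_0(u_*)$ by at least $7\Lambda$, and raises neither walk by more than $9\Lambda$. The second group does not affect $\xi_0$ up to time $3s$. By time $8s$ it supplies mass at least $4.9s$ in each trajectory, so from then on it lowers both means by at least $14\Lambda$.

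The new means thus satisfy every condition of $\mathcal E$ with margin $\Lambda$. For large $H$, the event has probability at least $1/2$ under the new law. This follows from (14) and Lemma 8(i) for the upper bounds, and from Chebyshev's inequality at $u_*$. If $\tilde p_j$ are the new means, the likelihood ratio has second moment

$$\prod_j\Big(1+\frac{(\tilde p_j-p)^2}{p(1-p)}\Big)\le e^{CH^2}.$$

Cauchy–Schwarz gives $\mathbf P(\mathcal E)\ge e^{-CH^2}/4$.

*Step 2: the entries in $\mathcal P$ move only one maximum.* Let $\mathcal U$ be the event that $|U|,|U'|\le\Lambda$ on $[0,64s]$. On $\mathcal E\cap\mathcal U$,

$$M(8s)=M(64s)=U_\infty+\sup_{[s,8s]}\xi_0\in[4\Lambda,12\Lambda],$$

while $M'(8s)=M'(64s)$ depends only on $\xi_0'$. Take $c_0$ so small that $13\Lambda<r$. Then $\omega\ge c\Lambda$ on $[3\Lambda,13\Lambda]$. Adding (16) to its mirror image gives

$$q(8s)\ge c\Lambda\,\mathbf E\big[\min(|U_\infty-z|,\Lambda);\ \mathcal E\cap\mathcal U\big]-Cp^{1/4}\sqrt s,$$

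where $z$ is a function of $(\xi_0,\xi_0')$.

*Step 3: anticoncentration.* Let $(\tilde U_\infty,\tilde{\mathcal U})$ come from an independent copy of the entries in $\mathcal P$, and put $Y=U_\infty-\tilde U_\infty$. For every fixed $z$, the triangle inequality gives

$$\mathbf E\big[\min(|U_\infty-z|,\Lambda);\,\mathcal U\big]\ge\tfrac14\,\mathbf E\big[|Y|;\,\mathcal U\cap\tilde{\mathcal U}\big].$$

We have $c\pi\le\mathbf EY^2\le C\pi$ and $\mathbf EY^4\le C(\pi+\pi^2)$. Hölder's inequality gives $\mathbf E|Y|\ge c\pi/\sqrt{1+\pi}$.

Kolmogorov's inequality gives $\mathbf P(\mathcal U^c)\le C\pi/\Lambda^2$. By Cauchy–Schwarz, restricting to $\mathcal U\cap\tilde{\mathcal U}$ loses at most $C\pi/\Lambda\le C\pi/(H\sqrt{1+\pi})$. For large $H$ this is less than half of the lower bound, which proves (19).

### Iteration

There are no repeated spikes while $64s<r$. Starting from (17), each step multiplies the lower bound on $q$ by at least $c\sqrt{\log N}$ until it exceeds one. This takes at most nine steps.

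From then on, as long as $\pi\ge q/4$, the ratio $f(s)=q(s)/s$ satisfies $f(8s)\ge c_1\sqrt{f(s)}$ for a constant $c_1\le1$. It starts above $\log^{-2}N$. After $\lceil\log_2\log\log N\rceil$ further steps it exceeds $c_2=c_1^2e^{-2}$. The scale reached is $O(\log N\,(\log\log N)^3)=o(\log^2N)$.

Finally, choose $c_0$ so small that the error term in (18) is at most $c_2s/4$. Then $f\ge c_2$ implies $\pi\ge q/4$, and so $q(s)\ge c_2s$ persists at all remaining scales.

### Conclusion

Choose $t_0$ with $64\kappa(e^{t_0/\tau}-1)\le c_0K$. Given $t$ in the range of the theorem, let $u$ be its clock value and take a scale with $s\le u\le8s$. Then $s\asymp Kt/\tau$. All neurons counted by $q(s)$ are pending at $u$. With Lemma 9(b), this gives $cs\le pn_t\le Cs$, the first part of (6).

For the lower bound on $D_t$, condition on $\mathcal F_u$ and pair the unfired neurons. By (7), the two values of $V-V'$ in a pair $(m,m')$ differ by

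$$\frac J{w(u)}\Big|\sum_j(A_{mj}-A_{m'j})g_j\Big| .$$

The indices with $1/2\le|g_j|\le2$ include $\mathcal P$, so they have mass at least $cs$. For unconditioned rows, apply the Berry–Esseen theorem to those terms with the others held fixed. The sum then exceeds $c\sqrt s$ in absolute value with probability at least $3/4$.

By Lemma 2(iii), $\Sigma\ge0.9$ for small $c_0$, so the conditional probability is at least $1/2$. The pairs are conditionally independent and number at least $N/4$. Hence whp $D_t\ge cJ\sqrt s\ge c\sqrt{t/\tau}$.

For the upper bound we use the following fact [15]. An $N\times N$ matrix with independent centered entries, bounded by one and of variance at most $p\ge(\log N)/N$, has operator norm $O(\sqrt{Np})$ whp. Apply it to $A-p\mathbf 1\mathbf 1^{\mathsf T}$. The part $p\mathbf 1\mathbf 1^{\mathsf T}g$ of (7) is a common offset, and Lemma 9 gives $\|g\|_2^2\le Cs/p$. Therefore

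$$D_t\le C(J\sqrt K+1)\frac{\|g\|_2}{\sqrt N}+\frac1N\le C\sqrt{s/K}\le C\sqrt{t/\tau}.\qquad∎$$
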